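# Monotone Arm Sequences without Quasiconcavity: The Exact Linear Regret and a $T^{5/7}$ Cost of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a continuum-armed bandit must be pulled in increasing order, Chen (2021) showed that the optimal regret is $\tilde\Theta(T^{3/4})$ for quasiconcave Lipschitz objectives, and at least $T/4$ without quasiconcavity. We determine how far the latter bound can be raised. For $c$-Lipschitz objectives the best constant is $1/e-\exp\{-(\frac{e}{2e-2}+o(1))c\}$ as $c\to\infty$. For objectives with at most $k\ge2$ modes and $c\ge 2(k-1)$, the optimal regret is
$$(1-1/k)^k\,T+\tilde\Theta(T^{5/7}).$$
In particular, the constant $1/4$ is exact for two modes. The second-order term is the cost of learning. Its exponent is the same for every $k\ge 2$ and is smaller than the exponent $3/4$ for a single mode.

## 1 Introduction

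In a continuum-armed bandit, a decision maker repeatedly picks an arm $X_t\in[0,1]$ and receives a noisy reward with unknown mean $f(X_t)$. For Lipschitz $f$, the optimal regret over $T$ periods is $\tilde\Theta(T^{2/3})$ [8]. Chen [3] and Jia, Li and Ravi [6] asked what happens when the arm sequence has to be monotone. Chen's answer has two parts. If $f$ is also quasiconcave, the optimal regret is $\tilde\Theta(T^{3/4})$. If a second mode is allowed, every policy can be made to lose $T/4$.

The second result comes with no upper bound, and serves in [3] as the reason to assume quasiconcavity. Yet several modes can arise in both applications that motivate that paper.

**Dynamic pricing.** When a market consists of segments with different valuations, the revenue curve can have a peak for each segment. A firm that never cuts its price must decide how long to stay at one peak before it gambles on the next.

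**Clinical trials.** A mixture of two unimodal dose-response curves can be bimodal. Under dose escalation, leaving a good dose to look for a better one is irreversible.

In such problems a fraction of the reward is lost whatever the policy does. We ask what that fraction is, and how much more is lost because $f$ must be learned from noisy samples.

**Main results.** We begin with the class considered in Proposition 1 of [3].

> **Result.** For $c$-Lipschitz functions, the optimal regret per period converges to a constant $v(c)<1/e$. The gap $1/e-v(c)$ decays exponentially in $c$, with exact rate $e/(2e-2)$.

Both halves of the decay rate need a construction: a random function with valleys at all scales, and a policy that hedges across those scales. Our main result concerns functions with at most $k\ge2$ modes, for which we identify two terms of the regret.

> **Result.** A policy with increasing arms has regret at most $(1-1/k)^kT+O(T^{5/7}\log^{2/7}T)$ on all Lipschitz functions with at most $k$ modes.

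Scanning the arms at a uniform resolution, as in [3], leads to a remainder of order $T^{3/4}$. Our policy does better because only one sequence of peak heights is worst-case. It searches finely only when the observed reward is close to the relevant height. The resulting exponent is optimal.

> **Result.** If $c\ge2(k-1)$, every policy with increasing arms has regret at least $(1-1/k)^kT+\Omega(T^{5/7})$ on some $c$-Lipschitz function with at most $k$ modes.

**Related literature.** The closest papers are [3] and [6]. Both show that regret is linear without unimodality. We know of no matching upper bound, or analysis of the next term, in that setting. Other work on monotone arms obtains sublinear regret from parametric [7] or convexity [9] assumptions. The exponent $5/7$ also appears in [6], in an upper bound for unimodal functions that are twice differentiable. Our functions are only Lipschitz, and the curvature behind our exponent belongs to the worst-case regret as a function of the peak heights. Table 1 compares the results.

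| Objective ($c$-Lipschitz) | Known regret [3, 6] | This paper |
|---|---|---|
| One mode | $\tilde\Theta(T^{3/4})$ | |
| Two modes, $c\ge2$ | $\ge T/4$ | $T/4+\tilde\Theta(T^{5/7})$ |
| $k\ge 2$ modes, $c\ge2(k-1)$ | $\ge T/4$ | $(1-1/k)^kT+\tilde\Theta(T^{5/7})$ |
| Any shape, $c$ large | $\ge T/4$ | $v(c)T+\tilde O(T^{3/4})$, with $v(c)=1/e-e^{-(0.79\ldots+o(1))c}$ |

*Table 1: Optimal regret with monotone arm sequences.*

The constants $(1-1/k)^k$ and $1/e$ are known from problems without learning. The first is the largest advantage of a prophet over a gambler facing $k$ dependent variables in $[0,1]$ (Hill and Kertz [5]). It is also the optimal additive regret of $k$-period one-way trading (Wang et al. [10]). Our peak heights are the extremal sequence of those problems, and our time quotas follow the threat-based principle of El-Yaniv et al. [4]. The density $1/y$ on $[1/e,1]$, which we perturb to prove $v(c)<1/e$, is the minimax-regret price distribution of Bergemann and Schlag [1]. Trading with bounded price moves is studied under the competitive ratio in [2]. What is new here is the transfer of these constants to monotone bandits, the tight $T^{5/7}$ term, and the exponential rate of $v(c)$.

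**Notations.** We write $[n]=\{1,\dots,n\}$, $f^*=\max f$, $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. Logarithms are natural, and $C$ denotes an absolute constant. For $k\ge2$, let
$$\rho=1-1/k,\qquad p_j=\rho^{k-j}\quad(0\le j\le k),\qquad \gamma_k=p_0=(1-1/k)^k .$$
Then $1/4\le\gamma_k\le1/e\le p_1\le1/2$ and $p_j-p_{j-1}=p_j/k$.

## 2 Problem Setup

We use the model of [3]. The function $f:[0,1]\to[0,1]$ is unknown. In period $t\in[T]$, a policy $\pi$ selects $X_t\in[0,1]$ from its past observations and internal randomness. It then observes $Z_t$, whose conditional law depends only on $X_t$ and has mean $f(X_t)$. The regret is
$$R_{f,\pi}(T)=Tf^*-\sum_{t=1}^T\mathbb E[f(X_t)].$$

**Assumption 1.** The function $f$ is $c$-Lipschitz, where $c\ge1$.

**Assumption 2.** Conditionally on $X_t$, the noise $Z_t-f(X_t)$ is $\sigma$-subgaussian, where $\sigma>0$.

**Requirement 1.** The arms satisfy $X_1\le X_2\le\dots\le X_T$.

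Let $\mathcal F_\infty$ be the class defined by Assumption 1. Let $R^*_\infty(T)$ be the smallest worst-case regret under Assumptions 1 and 2 among policies that meet Requirement 1. Policies may depend on $T$, $c$ and $\sigma$. All our lower bounds use $\mathcal N(0,\sigma^2)$ noise, and they use monotonicity only through the following observation, which is implicit in [3].

**Lemma 1 (Locality).** *Fix a policy meeting Requirement 1, with $\mathcal N(0,\sigma^2)$ noise. If $f=g$ on $[0,x]$, then for every $t$ the laws of $X_t$ under $f$ and $g$ agree on $[0,x]$.*

To see this, run both instances with the same noise and internal randomness. The arms coincide until they first exceed $x$, and neither run returns to $[0,x]$ afterwards.

Throughout, put
$$L=\max\{1,\,2\sigma^2\log(2T^2)\},\qquad m(r)=\lceil L/r^2\rceil .$$
An *estimate of radius $r$* is the average of $m(r)$ fresh rewards from one arm, clipped to $[0,1]$. Given the past, its error exceeds $r$ with probability at most $T^{-2}$.

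**Theorem 2.** *There is a constant $v(c)<1/e$ such that, for all $T$ and $\sigma$,*
$$v(c)\,T\le R^*_\infty(T)\le v(c)\,T+C(cL)^{1/4}T^{3/4}.$$
*Moreover,*
$$\lim_{c\to\infty}-\frac1c\log\Big(\frac1e-v(c)\Big)=\frac{e}{2e-2}.$$

The exponential rate has a simple source. To come within $1/k$ of $1/e$, our adversary uses $k$ peaks. If every valley went down to zero, it would need $c$ of order $k$. It is enough, however, that each descent *might* continue to zero. Most valleys can then be shallow, and their total depth is only about $(1-1/e)\log k$.

To interpolate between this class and the quasiconcave one, we limit the number of modes.

**Assumption 3.** There are $k-1$ unknown break points that cut $[0,1]$ into closed intervals, on each of which $f$ is quasiconcave.

Let $\mathcal F_k\subset\mathcal F_\infty$ be the resulting class, and let $R_k^*(T)$ be its optimal worst-case regret when $k$ is known. The quasiconcave class is $\mathcal F_1$, and the proof of the $T/4$ bound in [3] uses two modes.

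## 3 The Algorithm and the Regret Analysis

Suppose first that peaks could be recognized exactly and for free. Put $y_0=\gamma_k$, and let $y_j$ be the maximum of $y_{j-1}$ and the height of the $j$th peak. Spending $T(1-y_{j-1}/y_j)$ periods at that peak earns $T(y_j-y_{j-1})$. The total reward is therefore at least $T(f^*-\gamma_k)$. By the AM–GM inequality, these quotas fit into the horizon:
$$\sum_{j=1}^k\Big(1-\frac{y_{j-1}}{y_j}\Big)\le k-k\gamma_k^{1/k}=1 .$$
Equality requires $y_j=p_j$ for every $j$. Otherwise a fraction of order $\sum_j(y_j-p_j)^2$ of the horizon is left over.

The algorithm spends this spare time on tolerating larger errors, which lets it scan faster. Set
$$B=60k,\qquad \delta=\Big(\frac{4BcL}{T}\Big)^{2/7},\qquad \theta=\sqrt\delta,\qquad N=\frac{4cL}{\delta^3}=\frac{\theta T}{B}.$$
While it looks for the $j$th peak at reward level $z$, it works at resolution
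$$w_j(z)=\min\Big\{\theta,\ \delta+\frac{(z-p_j)^2}{B^2}\Big\}.$$
It keeps a current arm $x$ and a current estimate $z$. The operation $\mathrm{Probe}(r)$ sets $x\leftarrow\min\{x+r/c,1\}$ and then replaces $z$ by an estimate of radius $r$ at the new arm.

---

**Algorithm 1: Increasing arms for $k$ modes** (cut off after $T$ periods)

1. Set $x\leftarrow0$ and $y_0\leftarrow\gamma_k$. Let $z$ be an estimate of radius $\theta$ at arm $0$.
2. For $j=1,\dots,k$, provided $x<1$, set $h\leftarrow0$, restart a clock that counts periods, and run *phase* $j$:
   - **Climb.** Repeat $\{\mathrm{Probe}(w_j(z));\ h\leftarrow\max\{h,z\};\ \eta\leftarrow w_j(h)\}$ until $z<h-4\eta$ or $x=1$.
   - **Quota.** Set $y_j\leftarrow\max\{y_{j-1},h\}$ and $n_j\leftarrow\lceil T(1-y_{j-1}/y_j+100\eta)\rceil$.
   - **First stay.** Pull $x$ while the clock is below $n_j-N$.
   - **Shoulder.** While $x<1$ and $h-4\theta\le z\le h$, call $\mathrm{Probe}(\eta)$.
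   - **Second stay.** Pull $x$ while the clock is below $n_j$.
   - **Valley.** While $x<1$ and $z\le h-2\theta$, call $\mathrm{Probe}(\theta)$.
3. Pull $x$ in all remaining periods.

---

The climb ends with a version of the stopping test of [3]. The stay is split in two because $f$ may remain just below its peak for a long stretch. Such a shoulder could hide a higher peak, so it has to be scanned finely. That may take $N\approx T^{6/7}$ periods, which is too many to add to the quota. The algorithm therefore holds back $N$ periods and scans the shoulder as part of the quota.

**Theorem 3.** *For all $k\ge2$ and $T\ge 1$, under Assumptions 1–3, Algorithm 1 meets Requirement 1 and satisfies*
$$R_{f,\pi}(T)\le\gamma_kT+Ck^{9/7}(cL)^{2/7}T^{5/7}.$$

The algorithm needs to know $k$, and this cannot be avoided. For $c\ge2$ and $a\in(0,1)$, take $f_1(x)=(a-2x)^+$ and $f_2(x)=f_1(x)+(2x-1)^+$. By Lemma 1, the expected fraction $q$ of periods spent in $[0,1/2]$ is the same under both. The two regrets are at least $a(1-q)T$ and $(1-a)qT$. Hence regret $o(T)$ on $\mathcal F_1$ forces regret $(1-o(1))T$ on $\mathcal F_2$.

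The proof of Theorem 3 has three steps. First, every phase that ends before $x=1$ certifies a valley, so $k$ phases cover all the arms. Second, relative to the peak estimate $h$, a phase loses only $O(\eta T)$ within its quota. The extra $100\eta T$ periods repay this loss and also cover any part of the peak that was missed. Third, the spare time in the AM–GM inequality absorbs all but $O(k\delta T)$ of the extra periods.

## 4 Lower Bound for the Regret

Neither the constant nor the exponent in Theorem 3 can be improved.

**Theorem 4 (Lower Bound).** *Let $k\ge2$, $c\ge2(k-1)$ and $T\ge128\,kc\sigma^2$. Then*
$$R_k^*(T)\ge\gamma_kT+\frac{1}{16}\,k^{-12/7}(c\sigma^2)^{2/7}T^{5/7}.$$

For fixed $k$, $c$ and $\sigma$, the second-order terms in Theorems 3 and 4 differ by a factor $O(\log^{2/7}T)$.

Each hard instance starts with a quasiconcave *head*. This is followed by a random number of triangular peaks, of heights $p_2,p_3,\dots$ in order. We choose that number so that moving to any later peak has the same expected value $a$. A policy then gains nothing from the way it divides its time among the later peaks, and it cannot recover a loss made in the head.

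The head contains a plateau at height $p_1-\varepsilon$. In one case the plateau is followed by a rise to $p_1$, so that each period on it costs $\varepsilon$. In the other case it hides a bump of height $\Delta$, as in the classical construction of [8]. Finding the bump takes about $\Delta^{-3}$ periods, and missing it costs about $\Delta T$.

Lowering the head by $\varepsilon$ also reduces the linear regret by about $\varepsilon^2T$. The adversary can therefore afford only $\varepsilon\approx\sqrt\Delta$. Balancing $\sqrt\Delta\cdot\Delta^{-3}$ against $\Delta T$ gives $T^{5/7}$. With one mode there is no linear regret to give up. Then $\varepsilon$ can be a constant, and the same balance gives $T^{3/4}$.

## 5 Conclusion

The $T/4$ lower bound of [3] has the right constant for two modes. The constant rises to $(1-1/k)^k$ for $k$ modes and stays below $1/e$ for every Lipschitz class. Beyond this unavoidable loss, learning costs $\tilde\Theta(T^{5/7})$ for each fixed $k\ge2$ when $c\ge2(k-1)$.

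Several questions remain. Our constants are not optimized, and a factor $\log^{2/7}T$ separates the two bounds. We have no formula for $v(c)$ at a fixed $c$, and we do not know whether the remainder in Theorem 2 is tight.

## A Proofs

Below, the reward that a run *earns* is the sum of the means $f(X_t)$. In both upper bounds we first let the procedure run to completion, even past period $T$. Cutting it off at $T$ then loses at most one unit of reward per deleted period.

### Proof of Theorem 2

An *allocation rule* is a measurable family $(\mu_f)_{f\in\mathcal F_\infty}$ of probability measures on $[0,1]$ such that $\mu_f$ and $\mu_g$ agree on $[0,x]$ whenever $f=g$ on $[0,x]$. Define
$$v(c)=\inf_\mu\sup_{f\in\mathcal F_\infty}\Big(f^*-\int f\,d\mu_f\Big).$$
Put $\beta=1-1/e$, so that the claimed rate is $1/(2\beta)$.

**Step 1: reduction to allocation rules.** By Lemma 1, the average of the laws of $X_1,\dots,X_T$ is an allocation rule. Thus $R_\infty^*(T)\ge v(c)T$.

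For the upper bound we may assume $cL\le T$, since it is trivial otherwise. Let $K=\lceil(c^3T/L)^{1/4}\rceil$ and $r=c/K$. Then $\frac12(cL/T)^{1/4}\le r\le(cL/T)^{1/4}$. Fix a rule $\mu$ whose worst-case value is at most $v(c)+r$.

For $i=0,\dots,K$ in turn, the policy forms an estimate $z_i$ of radius $r$ at arm $i/K$. It sets $F_0=z_0$, and for $i\ge1$ it lets $F_i$ be the point of $[F_{i-1}-r,F_{i-1}+r]$ nearest to $z_i$. The linear interpolation $F$ of the points $(i/K,F_i)$ belongs to $\mathcal F_\infty$.

Before leaving arm $i/K$, the policy pulls it a further $\lceil T\mu_F(I_i)\rceil$ times, where $I_0=\{0\}$ and $I_i=((i-1)/K,i/K]$. This number is determined by $F_0,\dots,F_i$. The whole run lasts at most
$$T+(K+1)(m(r)+1)\le T+6cL/r^3$$
periods.

With probability at least $1-(K+1)/T^2$, all estimates have error at most $r$. In that case $|F_i-f(i/K)|\le r$ for all $i$, by induction. Indeed, if $F_i=F_{i-1}+r<z_i$, then
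$$f(i/K)-r\le f((i-1)/K)\le F_i\le f(i/K)+r,$$
and the case $F_i=F_{i-1}-r>z_i$ is symmetric.

It follows that $F^*\ge f^*-2r$ and that $f(i/K)\ge F-2r$ on $I_i$. The run therefore earns at least $T(f^*-v(c)-5r)$. The regret is at most $v(c)T+5rT+6cL/r^3+(K+1)/T$, which gives the stated bound.

**Step 2: a lower bound on $v(c)$.** Fix $k\ge2$ and put $\lambda_j=p_{j+1}-p_j$ for $j\in[k-1]$. Let $D_j\in[0,p_j]$ be independent random variables with
$$\mathbb P(D_j\ge u)=\frac{\lambda_j}{\lambda_j+u},\qquad 0\le u\le p_j .$$
Define a random function $G$ on $[0,\infty)$ that starts at a peak of height $p_1$. From the peak of height $p_j$, with $j<k$, it descends by $D_j$ at slope $-c$. If it has reached $0$, it stays there. Otherwise it rises at slope $c$ to a peak of height $p_{j+1}$. On reaching $p_k=1$ it stays at $1$.

Since $\mathbb P(D_j<p_j)=\rho$, the probability of reaching $1$ from the $j$th peak is $p_j$. If the $j$th descent is still in progress at height $y$, it avoids $0$ with conditional probability $y/p_{j+1}$. So $G$ then reaches $1$ with conditional probability $y$.

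Let $W_x$ be the conditional probability that $G$ reaches $1$, given $G$ on $[0,x]$ and its right slope at $x$. Then $W$ is a bounded right-continuous martingale with $W_0=p_1$. It equals $p_{j+1}$ on the ascent to $p_{j+1}$ and equals $G$ elsewhere. In particular, $W_x\ge G(x)$.

Apply any allocation rule to the restriction of $G$ to $[0,1]$. With $U$ independent and uniform on $(0,1)$, let $\tau=\inf\{x:\mu_G([0,x])\ge U\}$. This has conditional law $\mu_G$, and it is a stopping time once $U$ is added to the filtration. By optional stopping,
$$\mathbb E\int G\,d\mu_G\le\mathbb E W_\tau=p_1 .$$
On the other hand, $G$ reaches the $j$th peak with probability $p_1/p_j$, so
$$\mathbb E\sup G=p_1+\sum_{j<k}\lambda_j\frac{p_1}{p_{j+1}}=p_1+\gamma_k .$$
The supremum is attained in $[0,(1+2S)/c]$, where $S=\sum_jD_j$. Hence
$$v(c)\ge\gamma_k-\mathbb P\big(S>(c-1)/2\big).\tag{1}$$

For $s>0$, use $\int_0^{p_j}du/(\lambda_j+u)=\log k$ and $e^{su}-1\le ue^s$ on $[0,1]$ to get
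$$\mathbb Ee^{sD_j}=1+\int_0^{p_j}\frac{s\lambda_je^{su}}{\lambda_j+u}\,du\le1+s\lambda_j(\log k+e^s).$$
Since $\sum_j\lambda_j=1-p_1\le\beta$, Markov's inequality gives
$$\mathbb P\big(S>(c-1)/2\big)\le\exp\{s(\beta\log k+e^s-(c-1)/2)\}.$$
For large $c$, choose $s=\frac12\log c$ and $k=\lfloor\exp\{((c-1)/2-\sqrt c-c/s)/\beta\}\rfloor$. The probability is then at most $e^{-c}$. Also $\gamma_k=\rho p_1\ge1/e-1/k$. As $1/(2\beta)<1$, inequality (1) yields
$$\frac1e-v(c)\le\frac1k+e^{-c}=\exp\Big\{-\frac{c}{2\beta}+o(c)\Big\}.$$

**Step 3: an upper bound on $v(c)$.** Fix $\alpha\in(0,1/10)$ and set
$$\Lambda=\frac{(1+\alpha)^2(c+1)}{2(\beta-3\alpha)},\qquad \xi=\alpha^2e^{-\Lambda},\qquad V=e^{-1-\alpha\xi}.$$
Let $\omega$ be random with density $1/(\Lambda\omega)$ on $[\xi/\alpha,\alpha]$. For $y\in(0,1]$, define $\underline y<y<\overline y$ by
$$1/\overline y=1/y-\xi,\qquad 1/\underline y=1/y+\omega .$$

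For $y\in[V,f^*]$, start at the first point where $f\ge y$. Let $b(y,\omega)$ be the first point from there on at which $f\notin(\underline y,\overline y)$, or $1$ if there is none. By continuity, $f(b(y,\omega))\ge\underline y>0$. Define the measure
$$\nu_f(A)=\mathbb E_\omega\int_V^{f^*}\frac{\mathbf 1\{b(y,\omega)\in A\}}{f(b(y,\omega))}\,dy,$$
with $\nu_f=0$ if $f^*\le V$.

The restriction of $\nu_f$ to $[0,x]$ depends only on $f$ on $[0,x]$, and $\int f\,d\nu_f=(f^*-V)^+$. We show that $\nu_f$ has mass at most $1$. Placing the remaining mass at arm $1$ then gives an allocation rule, and proves $v(c)\le V$.

Write $1/f(b(y,\omega))=(1/y-\xi)+\mathrm{err}(y,\omega)$. The first part contributes at most
$$\int_V^1(1/y-\xi)\,dy\le1+\alpha\xi-\beta\xi .\tag{2}$$
To bound the second, let $M(x)=\max_{[0,x]}f$ and $Y(u)=\{y\in(0,1]:y\le u<\overline y\}$. The substitution $y\mapsto1/y$ shows that
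$$\int_{Y(u)}y^{-2}\,dy\le\xi\quad\text{for every }u.\tag{3}$$
There are three cases.

*Exit at or above $\overline y$.* Here $\mathrm{err}\le0$.

*No exit.* Here $\mathrm{err}\le\omega+\xi\le2\alpha$ and $y\in Y(f^*)$. By (3), the contribution is at most $2\alpha\xi$.

*Exit at $\underline y$.* Here $\mathrm{err}=\omega+\xi\le(1+\alpha)\omega$. Put
$$D(y)=\int_0^1(f'(x))^-\,\mathbf 1\{y\in Y(M(x))\}\,dx .$$
The function falls from at least $y$ to $\underline y$ while $y\le M(x)<\overline y$. Therefore $D(y)\ge y-\underline y\ge\omega y^2/(1+\alpha)$. We also have $\mathbb E[\omega\mathbf 1\{\omega\le u\}]\le u/\Lambda$ for all $u\ge0$. By Fubini's theorem and (3), the contribution is at most
$$\frac{(1+\alpha)^2}{\Lambda}\int_V^1\frac{D(y)}{y^2}\,dy\le\frac{(1+\alpha)^2\xi}{\Lambda}\int_0^1(f')^-\le(\beta-3\alpha)\xi .$$
The last step uses $\int(f')^-=\frac12\big(\int|f'|+f(0)-f(1)\big)\le(c+1)/2$.

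Adding these contributions to (2) bounds the mass by $1$. Thus $v(c)\le\exp(-1-\alpha^3e^{-\Lambda})<1/e$ for every $c$, and
$$\limsup_{c\to\infty}-\frac1c\log\Big(\frac1e-v(c)\Big)\le\frac{(1+\alpha)^2}{2(\beta-3\alpha)} .$$
Letting $\alpha\to0$ and combining with Step 2 finishes the proof. ∎

### Proof of Theorem 3

The arm never decreases, so Requirement 1 holds. It suffices to bound the regret by $\gamma_kT+Ck\delta T$. This is trivial if $\theta>1/400$, so assume $\theta\le1/400$. Note that $\delta T\ge1$. We analyze the complete run of lines 1 and 2 of the algorithm, and count the initial estimate as a probe.

All radii lie in $[\delta,\theta]$. Every probe other than the first and the last moves the arm by exactly $r/c$, so the radii sum to at most $c+2\theta\le2c$. Since $m(r)\le2L/r^2$, summing over the probes gives
$$\sum m(r)\le N,\qquad \sum_{r=\theta}m(r)\le N\theta^3\le\delta T,\qquad \sum m(r)\,B\sqrt r\le4BcL\delta^{-5/2}=\delta T.\tag{4}$$

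There are at most $N\le T$ probes. So, with probability at least $1-1/T$, the error of every estimate is at most its radius. We work on this event, whose complement adds at most $1$ to the regret. On it, consecutive estimates differ by at most $3\theta$. Also, $f\le z+2r$ on the closed interval crossed by a probe of radius $r$ that returns $z$.

From $(z'-p_j)^2\le2(z-p_j)^2+2(z-z')^2$ we obtain
$$|z-z'|\le7\theta\ \Longrightarrow\ w_j(z')\le2w_j(z).\tag{5}$$

**Step 1: the shape of a phase.** Fix a phase $j$, and let $h=h_j$ and $\eta=\eta_j$ be the values at the end of its climb. Let the climb have arms $x_i$, estimates $z_i$ and radii $r_i=w_j(z_{i-1})$ for $i\in[n]$, where $z_0$ is the inherited estimate. If $z_i\ge h-4\theta$ for some $i\in[n]$, then $z_i$ and $z_{i-1}$ are both within $7\theta$ of $h$. By (5),
$$z_i\ge h-4\theta\ \Longrightarrow\ r_i\le2\eta,\ \text{ and also } r_{i+1}\le2\eta\text{ if }i<n.\tag{6}$$
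We establish four facts.

*(a) We have $r_n\le2\eta$ and $f(x_n)\ge h-8\eta$.* If $z_n\ge h-4\eta$, this follows from (6). Otherwise $h$ was attained before probe $n$. The climb did not stop at probe $n-1$, so $z_{n-1}\ge h-4\eta$. Then (6) gives $r_{n-1},r_n\le2\eta$, and $f(x_n)\ge z_{n-1}-r_{n-1}-r_n\ge h-8\eta$.

*(b) Every arm pulled in the shoulder or the second stay has $f\ge h-8\theta$.* A shoulder probe starts from an estimate of at least $h-4\theta$, so it lands where $f\ge h-6\theta$. The second stay takes place at such an arm or at $x_n$.

*(c) We have $f\le h+4\eta$ on the whole interval crossed during the phase.* For a climb probe, $z_i+2r_i\le h+4\eta$ by (6) if $z_i\ge h-4\theta$, and $z_i+2r_i<h$ otherwise. A shoulder probe starts where $f\le h+2\eta$ and moves by at most $\eta/c$. A valley probe starts where $f\le h-\theta$ and moves by at most $\theta/c$.

*(d) If the phase ends with $x<1$, then $f$ is not quasiconcave on the interval crossed.* In this case $z_n<h-4\eta$. Let $s_1$ be a climb arm with estimate $h$, so that $f(s_1)\ge h-2\eta$ by (6). Let $s_3$ be the arm at which the phase ends.

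- If the shoulder loop ends with $z>h$, the valley loop is skipped and $f(s_3)>h-\eta$. Take $s_2=x_n$, where $f(s_2)<h-2\eta$ by (a).
- Otherwise it ends at an arm $s_2$ with $z<h-4\theta$, so $f(s_2)<h-3\theta$. The valley loop then ends with $z>h-2\theta$, so $f(s_3)>h-3\theta$.

In both cases $s_1<s_2<s_3$ and $f(s_2)<\min\{f(s_1),f(s_3)\}$. This proves (d).

By (d), each phase that ends before arm $1$ has a break point in the interior of its interval. These interiors are disjoint, and there are only $k-1$ break points. Hence some phase $J\le k$ ends at arm $1$, and the phases cover $[0,1]$.

**Step 2: the reward of the complete run.** Let the climb and the shoulder of phase $j$ last $a$ and $b$ periods. By (4), $a+b\le N$. The first stay ends at clock time $\max\{a,n_j-\lfloor N\rfloor\}$, and the second ends at
$$t_j=\max\{a+b,\,n_j\}\le\max\{N,n_j\}.\tag{7}$$
In particular, the shoulder and the second stay together last at most $N$ periods. Also $n_j\le T$, because $y_{j-1}/y_j\ge1/4$ and $100\eta\le1/4$.

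We bound the sum of $h-f(X_t)$ over these $t_j$ periods. By (a), the first stay contributes at most $8\eta T$. By (b), the shoulder and the second stay contribute at most $8\theta N\le\delta T$. By (4), climb probes of radius $\theta$ contribute at most $\delta T$.

Every other climb probe has $|z_{i-1}-p_j|\le B\sqrt{r_i}$, and therefore
$$h-f(x_i)\le|h-p_j|+B\sqrt{r_i}+2\theta .$$
By (4), these probes contribute at most $N|h-p_j|+2\delta T$. Finally, $N|h-p_j|\le\eta T$. If $\eta=\theta$, this follows from $N\le\theta T$. If $\eta<\theta$, then $N|h-p_j|\le NB\sqrt\eta=T\sqrt{\delta\eta}\le\eta T$.

The sum is thus at most $13\eta T$. Moreover, $h(1-y_{j-1}/y_j)=y_j-y_{j-1}$, whether or not $h>y_{j-1}$. So the phase earns at least
$$hn_j-13\eta T\ge T(y_j-y_{j-1})+(100h-13)\eta T .$$
If $h\ge1/5$, this is at least $T(y_j-y_{j-1}+4\eta)$. If $h<1/5$, the phase earns at least $0=T(y_j-y_{j-1})$, and (c) shows that $f<\gamma_k$ on its interval.

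Suppose $f^*>\gamma_k$. Then a maximizer lies in the interval of a phase $j$ with $h_j\ge1/5$, and $f^*\le y_J+4\eta_j$ by (c). Summing over the phases shows that
$$\text{the complete run earns at least }T(f^*-\gamma_k).\tag{8}$$
If $f^*\le\gamma_k$, then (8) is trivial.

**Step 3: the length of the complete run.** Set $y_j=y_J$ for $j>J$, and define
$$u_j=\log\frac{y_j}{y_{j-1}},\qquad \bar u=\log\frac1\rho\ge\frac1k,\qquad Q=\sum_{j=1}^k(u_j-\bar u)^2 .$$
The $u_j$ are nonnegative, and $\sum_ju_j\le k\bar u\le\log4$. The function $\psi(u)=1-e^{-u}$ is increasing, with $\psi(\bar u)=1/k$ and $\psi''\le-1/4$ on $[0,\log4]$. Taylor expansion at $\bar u$ gives
$$\sum_{j=1}^k\Big(1-\frac{y_{j-1}}{y_j}\Big)=\sum_{j=1}^k\psi(u_j)\le1-\frac Q8.\tag{9}$$

Next,
$$|y_j-p_j|\le|\log(y_j/p_j)|=\Big|\sum_{i\le j}(u_i-\bar u)\Big|\le\sqrt{kQ}.$$
If $h_j=y_j$, it follows that $\eta_j\le\delta+kQ/B^2$. Otherwise $u_j=0$, and $\eta_j\le\delta+1/B^2\le\delta+k^2(u_j-\bar u)^2/B^2$. Hence
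$$100\sum_{j\le J}\eta_j\le100k\delta+\frac{200k^2Q}{B^2}=100k\delta+\frac Q{18}.\tag{10}$$

Finally, suppose $n_j<N$. Then $\psi(u_j)<N/T\le1/(2k)$. Since $\psi$ is $1$-Lipschitz on $[0,\infty)$, we get $|u_j-\bar u|\ge1/(2k)$. Thus
$$N\le2kN|u_j-\bar u|=\frac{T\theta|u_j-\bar u|}{30}\le\frac T{60}\big(\delta+(u_j-\bar u)^2\big).\tag{11}$$

By (4), the initial probe and the valleys take at most $\delta T$ periods. Combining (7) with (9)–(11), the complete run lasts at most
$$\delta T+k+T\Big(1-\frac Q8+100k\delta+\frac Q{18}+\frac{k\delta+Q}{60}\Big)\le T+102k\delta T$$
periods. Together with (8), this bounds the regret by $\gamma_kT+102k\delta T+1$. ∎

### Proof of Theorem 4

Fix a policy meeting Requirement 1. Write $\mathbb E_f$ for expectation under the objective $f$ with $\mathcal N(0,\sigma^2)$ noise.

**Step 1: heads and later peaks.** Let $\ell=1/(8k)$ and $b_j=\ell+(2j-5/4)/c$. For $2\le j\le k$, define
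$$\phi_j(x)=\big(p_j-c\,|x-b_j+1/c|\big)^+ .$$
This is a peak of height $p_j$ supported in $[b_{j-1},b_j]$. Every apex lies in $[0,1]$, because $c\ge2(k-1)$ gives $b_k-1/c\le\ell+1-\frac1{8(k-1)}<1$.

A *head* is a quasiconcave $c$-Lipschitz function $g:[0,1]\to[0,p_2]$ that vanishes on $[b_1,1]$. For $s\in[k]$, the function $g^{(s)}=g+\sum_{j=2}^s\phi_j$ belongs to $\mathcal F_k$. We claim that, for every head $g$ and every $a\in(0,p_2]$,
$$\max_{s\in[k]}R_{g^{(s)},\pi}(T)\ge T\Big[\gamma_k-\frac{(a-p_1)^2}{p_2}+(g^*-a)\Big(1-\frac a{p_2}\Big)\Big]+\sum_{t=1}^T\mathbb E_g\big[(a-g(X_t))\mathbf 1\{X_t\le b_1\}\big].\tag{12}$$

To prove this, draw $S\in[k]$ with $\mathbb P(S\ge j)=a/p_j$ for $2\le j\le k$, and run the policy on $g^{(S)}$. By Lemma 1, $\mathbb E_{g^{(s)}}[\phi_j(X_t)]$ is the same for all $s\ge j$. Likewise, the law of $X_t$ on $[0,b_1]$ is the same for all $s$. The expected reward in period $t$ is therefore
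$$\mathbb E_{g^{(k)}}\Big[g(X_t)+\sum_{j=2}^k\frac a{p_j}\phi_j(X_t)\Big]\le a-\mathbb E_g\big[(a-g(X_t))\mathbf 1\{X_t\le b_1\}\big].$$
The expected maximum of $g^{(S)}$ is
$$g^*\Big(1-\frac a{p_2}\Big)+a+\sum_{j=3}^k(p_j-p_{j-1})\frac a{p_j}=g^*\Big(1-\frac a{p_2}\Big)+a+\frac{k-2}{k}\,a .$$
Subtracting and summing over $t$ gives (12), because
$$a\Big(1-\frac a{p_2}\Big)+\frac{k-2}{k}\,a=2\rho a-\frac{a^2}{p_2}=\gamma_k-\frac{(a-p_1)^2}{p_2}.$$

**Step 2: the choice of heads.** Put
$$\Delta=\tfrac14k^{-5/7}(c\sigma^2/T)^{2/7},\qquad \varepsilon=\tfrac14\sqrt{\Delta/k},\qquad M=\Big\lfloor\frac{c\ell}{2\Delta}\Big\rfloor .$$
The condition on $T$ gives $\Delta\le1/(16k)$. Hence $\varepsilon\le1/(16k)$ and $M\ge c/(32k\Delta)$. Consider the following functions.

- $g_\flat$ equals $p_1-\varepsilon$ on $[0,\ell]$, then falls at slope $-c$ to $0$ and stays there.
- $g_0$ equals $p_1-\varepsilon$ on $[0,\ell]$, rises at slope $c$ to $p_1$, then falls at slope $-c$ to $0$ and stays there.
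- For $i\in[M]$, $g_i$ is $g_\flat$ plus a symmetric triangular bump of height $\Delta$ on $I_i=(2(i-1)\Delta/c,\,2i\Delta/c)\subset[0,\ell]$.

All of them are heads, since $\varepsilon+p_1\le3/4$ and $\Delta\le p_2/k=p_2-p_1$. Let $T_i$ be the number of periods with $X_t\in I_i$.

The bound to be proved equals $\gamma_kT+\Delta T/(4k)$. Suppose that the policy has smaller regret on every $f\in\mathcal F_k$.

**Step 3: the policy leaves the plateau quickly.** Apply (12) with $g=g_0$ and $a=p_1$. The difference $a-g_0$ is nonnegative and equals $\varepsilon$ on $[0,\ell]$. So the expected number of periods spent in $[0,\ell]$ under $g_0$ is less than
$$\frac{\Delta T}{4k\varepsilon}=T\sqrt{\Delta/k}.$$
By Lemma 1, the same holds under $g_\flat$. Hence some $i\in[M]$ satisfies
$$\mathbb E_{g_\flat}[T_i]\le\frac{32\sqrt k\,\Delta^{3/2}T}{c}\le\frac T{4k},$$
where we used $\Delta\le1/(16k)$ and $c\ge2$.

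By the chain rule, the Kullback–Leibler divergence between the laws of the history satisfies
$$D(\mathbb P_{g_\flat}\,\|\,\mathbb P_{g_i})\le\frac{\Delta^2}{2\sigma^2}\,\mathbb E_{g_\flat}[T_i]\le\frac{16\sqrt k\,\Delta^{7/2}T}{c\sigma^2}=\frac1{8k^2}.$$
Pinsker's inequality bounds the total variation distance by $1/(4k)$. Since $0\le T_i\le T$, it follows that $\mathbb E_{g_i}[T_i]\le T/(2k)$.

**Step 4: the policy misses the bump.** Apply (12) with $g=g_i$ and $a=p_1-\varepsilon$. We have
$$g_i^*-a=\Delta,\qquad 1-\frac a{p_2}\ge\frac1k,\qquad \frac{\varepsilon^2}{p_2}\le\frac{\Delta}{4k},\qquad a-g_i\ge-\Delta\,\mathbf 1_{I_i}.$$
Therefore
$$\max_{s\in[k]}R_{g_i^{(s)},\pi}(T)\ge T\Big(\gamma_k-\frac\Delta{4k}+\frac\Delta k-\frac\Delta{2k}\Big)=\gamma_kT+\frac{\Delta T}{4k}.$$
This contradicts the supposition in Step 2 and proves the theorem. ∎
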